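# Query complexity of the quantum support vector machine with general polynomial kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum support vector machine evaluates the kernel $(x\cdot x')^d$ on amplitude-encoded vectors at a cost logarithmic in their dimension $N$. We determine how far this extends to other positive semidefinite kernels that have fixed degree $d\ge2$ in each argument and are bounded by one on the unit sphere. The data are real unit vectors, accessed only through state-preparation unitaries and their inverses. In the worst case over kernels, evaluation to a small fixed accuracy takes $\Theta(N^{\tau/(\tau+2)})$ queries with $\tau=\lfloor 2d/3\rfloor$, up to a logarithmic factor when 3 divides $d$. The same holds for preparing the feature state, and for least-squares classification with a small fixed margin and fixed regularization. The lower bound applies even when the kernel matrix has rank one.

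---

Kernels let a support vector machine (SVM) separate data by curved surfaces while it optimizes only over hyperplanes [1]. Rebentrost, Mohseni, and Lloyd [2] gave a quantum version of the least-squares SVM [3] for data encoded in the amplitudes of quantum states. They observed that $d$ copies of $|x\rangle$ form a feature vector for $(x\cdot x')^d$, so that a quantum computer can work in the feature space itself. They suggested this as a route to arbitrary polynomial kernels, with run time $O(d\log N/\epsilon)$. The construction does cover convex combinations of powers of $x\cdot x'$. A general polynomial feature vector is also a linear image of a tensor power. However, the linear map can have norm of order $N^{(d-1)/2}$ even when every feature vector has length at most one.

Later work has treated dot-product kernels with quantum and classical sampling methods [4,5]. It has also analyzed training and inference when a circuit for the feature state is supplied [6,7]. Polynomials that act on each amplitude separately can be applied by singular value transformation [8]. For a general polynomial map, one can postselect on a tensor power, as in Leyton and Osborne [9], which costs $O(N^{(d-1)/2})$ queries with amplitude amplification. Alternatively, one can learn $x$ with $\tilde O(N)$ queries [10]. In the discrete query model, bounded quartic polynomials need not have two-query approximations [11]. Ambainis and Belovs [12] found a partial function of degree at most nine, on $3n$ variables over a large alphabet, that requires $\Omega(n^{1/3})$ queries. These results do not determine the cost of a general kernel.

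Here we find its exponent for every degree. For normalized kernels of fixed degree, small fixed accuracy, and the state-preparation oracles of [2], the worst-case query exponent is $\tau/(\tau+2)$ with $\tau=\lfloor2d/3\rfloor$:

| degree $d$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| exponent of $N$ | 1/3 | 1/2 | 1/2 | 3/5 | 2/3 | 2/3 |

Logarithmic cost is therefore impossible for some quadratic kernels, while every fixed degree is polynomially cheaper than tomography. Our algorithm couples the feature register to a reservoir of copies of the input, absorbing about $2d/3$ copies and returning about $d/3$. The same division appears in the lower bound.

*Support vector machine with a polynomial kernel.—* A kernel of degree $d$ is a function $k(x,x')=\phi(x)\cdot\phi(x')$, where $\phi:\mathbb R^N\to\mathbb R^R$ is a polynomial map of degree at most $d$. Every positive semidefinite kernel that is a polynomial of degree at most $d$ in each argument has this form. We call $k$ *normalized* if $k(x,x)\le1$ for all unit vectors $x$. The algorithm knows $\phi$. Since $|\phi(x)|$ may be less than one, we define the *feature state* as

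$$|\Phi(x)\rangle=\cos|\phi(x)|\,|0\rangle+i\,\frac{\sin|\phi(x)|}{|\phi(x)|}\sum_{j=1}^R\phi_j(x)|j\rangle. \tag{1}$$

Take unit training vectors $x_1,\dots,x_M$ with labels $y_j=\pm1$ and kernel matrix $K_{ij}=k(x_i,x_j)$. The least-squares SVM classifies a unit vector $x$ by the sign of $f(x)$, where

$$f(x)=\sum_j\alpha_jk(x_j,x)+b,\qquad (K+\gamma^{-1})\vec\alpha+b\vec1=\vec y,\qquad \vec1\cdot\vec\alpha=0. \tag{2}$$

We hold $\gamma M=\Gamma$ fixed, which keeps $K+\gamma^{-1}$ well conditioned.

Each vector is supplied by a unitary $U_x$ with $U_x|0\rangle=|x\rangle=\sum_{i=1}^Nx_i|i\rangle$. Queries may be controlled and inverted, and training vectors and labels may be addressed in superposition. An algorithm must work for every choice of the unitaries. We count only queries, and require classical answers to be correct with probability $2/3$.

**Theorem.** *Fix $d\ge2$ and put $\tau=\lfloor2d/3\rfloor$. There is an $\epsilon_d>0$ such that the following holds for fixed $0<\epsilon\le\epsilon_d$ and $\Gamma\ge1$. Consider the tasks:*

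1. *prepare $|\Phi(x)\rangle$ unitarily, with clean ancillas, to Euclidean error $\epsilon$;*
2. *estimate $k(x,x')$ to error $\epsilon$;*
3. *find the sign of $f(x)$, given that $|f(x)|\ge\epsilon$.*

*For every normalized kernel of degree $d$, each task can be done with $O(N^{\tau/(\tau+2)})$ queries, independently of $M$ and $R$. For all large $N$ there is such a kernel for which each task requires*

$$\Omega\big((N^\tau/\mathcal L)^{1/(\tau+2)}\big)$$

*queries, where $\mathcal L=\log N$ if 3 divides $d$ and $\mathcal L=1$ otherwise. For task 3 the lower bound holds for every even $M$, even when $K$ has rank one.*

Below, $C$ and $c$ denote positive constants that depend only on $d$. Put $\nu=d-1-\tau=\lceil d/3\rceil-1$. Then

$$2\nu\le\tau\le2\nu+2,\qquad \nu+\lceil d/2\rceil\ge\tau. \tag{3}$$

The first pair follows by checking $d$ modulo 3, and $\tau=2\nu+2$ only when 3 divides $d$. For the last inequality, the left side is an integer and is at least $5d/6-1>\tau-1$.

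*Preparation of the feature state.—* We use many copies of the input to produce a nonlinear evolution, in the spirit of [9,13], and protect the copies with a quantum walk.

Replace $\phi$ by the harmonic extension of its restriction to the sphere. This does not raise the degree, and it gives $|\phi|\le1$ on the unit ball. The homogeneous parts of $\phi$ are then bounded by $C$ on the ball. Let $z=(1,x)/\sqrt2\in\mathcal K=\mathbb C^{N+1}$, a state that one controlled query prepares. By polarization there is a real symmetric $d$-linear map $F$ with

$$F(z,\dots,z)=\phi(x),\qquad |F(z_1,\dots,z_d)|\le C\ \text{ for real unit vectors } z_i. \tag{4}$$

Regrouping its indices turns $F$ into a matrix $G:\mathcal K^{\otimes(\tau+1)}\to\mathcal K^{\otimes\nu}\otimes\mathbb C^R$.

Set $m=\lceil N^{\tau/(\tau+2)}\rceil+2d$ and $m'=m-\tau-1+\nu$, so that $m/2\le m'\le m$ and $N/m\le m^{2/\tau}$. On the space $\mathcal K^{\otimes m}\oplus(\mathcal K^{\otimes m'}\otimes\mathbb C^R)$ define

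$$H=O+O^\dagger,\qquad O=\mathrm{Sym}_{m'}\,(G\otimes I)\,\mathrm{Sym}_m,$$

where Sym projects onto the symmetric subspace of the copies. This Hamiltonian does not depend on $x$. Let $e_0=z^{\otimes m}$ and $e_1=z^{\otimes m'}\otimes\hat\phi$, where $\hat\phi$ is a real unit vector with $\phi(x)=|\phi(x)|\hat\phi$. The evolution we want is generated by $H_0=|\phi(x)|\,(e_1e_0^\dagger+e_0e_1^\dagger)$.

We first bound $H-H_0$ on the plane spanned by $e_0$ and $e_1$. Call a slot *excited* if its content is orthogonal to $z$. Suppose a vector has a given set of $r$ excited slots and holds $z$ in all the others. Symmetrization multiplies its squared norm by at most $Cm^{-r}$, because only permutations preserving that set contribute to the overlap.

Expand $Gz^{\otimes(\tau+1)}$ according to its excited slots. Since $z$ is real, the term with none is $z^{\otimes\nu}\otimes\phi(x)$. A term with $r\le\nu$ excited slots has squared norm at most $CN^r$, by summing (4) over basis vectors in those slots.

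Likewise, the unexcited term of $G^\dagger(z^{\otimes\nu}\otimes\hat\phi)$ is $|\phi(x)|z^{\otimes(\tau+1)}$. A term with $r\le\tau+1$ excited slots is now a bounded *scalar* $r$-linear form. Fixing $r-1$ of its indices leaves a vector of length at most $C$, so its squared norm is at most $CN^{r-1}$. Using $2\nu\le\tau$, we obtain

$$\|(H-H_0)e_0\|^2\le C\sum_{r=1}^{\nu}\frac{N^r}{m^r}\le Cm,\qquad \|(H-H_0)e_1\|^2\le C\sum_{r=1}^{\tau+1}\frac{N^{r-1}}{m^r}\le Cm. \tag{5}$$

The walk suppresses this leakage. Let $\Pi_j=I-|z\rangle\langle z|$ act on slot $j$, with $\Pi_j=0$ in the second summand when $j>m'$, and let $\Sigma=\sum_j\Pi_j$. Add an index register with uniform state $|+\rangle=m^{-1/2}\sum_{j=1}^m|j\rangle$. For $0<\lambda\le1/m$, put $V=(I+i\lambda H)(I-i\lambda H)^{-1}$ and

$$W_1=\sum_j(I-2\Pi_j)\otimes|j\rangle\langle j|,\qquad W_2=V\otimes|+\rangle\langle+|-I\otimes(I-|+\rangle\langle+|).$$

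One step $W=W_2W_1$ costs two queries, since $W_1$ reflects only the addressed slot about $z$.

To analyze the walk, we attach a small auxiliary vector to each state, as in the catalyst method of [14]. For a unit vector $\psi$ in the plane, the leakage $\zeta=(H-H_0)\psi$ is orthogonal to the kernel of $\Sigma$. Define the linear maps

$$\chi(\psi)=i\lambda\sqrt m\sum_j\Pi_j\Sigma^{-1}\zeta\otimes|j\rangle,\qquad \iota\psi=\psi\otimes|+\rangle+\chi(\psi).$$

Then $W_1\chi=-\chi$, and the $|+\rangle$ component of $\chi$ is $i\lambda\zeta$. By (5),

$$\|\chi\|^2=\lambda^2m\langle\zeta|\Sigma^{-1}|\zeta\rangle\le C\lambda^2m^2.$$

The reflection $W_1$ fixes $\psi\otimes|+\rangle$, and $\psi-i\lambda\zeta=(I-i\lambda H)\psi+i\lambda H_0\psi$. Applying $W_2$ therefore gives the exact identity

$$W\iota\psi=\iota\psi+i\lambda(I+V)H_0\psi\otimes|+\rangle.$$

We have $\|(V-I)H_0\psi\|\le2\lambda\|HH_0\psi\|\le C\lambda\sqrt m$ and $\|\chi(H_0\psi)\|\le C\lambda m$. Hence

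$$\|W\iota\psi-\iota e^{2i\lambda H_0}\psi\|\le C\lambda^2m. \tag{6}$$

Take $\lambda=1/(2L)$ and sum (6) over $L$ steps. Dropping $\chi$ at both ends shows that $W^L(e_0\otimes|+\rangle)$ lies within $Cm/L$ of $e^{iH_0}e_0\otimes|+\rangle$. Choose $L=\lceil Cm/\epsilon\rceil$. Finally, unprepare the index register and the $m$ or $m'$ copies of $z$, controlled on the summand. The result is within $\epsilon$ of (1), and the total cost is $O(m/\epsilon)$ queries.

*Classification.—* Measuring feature states estimates $|\phi(x)|$ and $|\phi(x')|$, and a Hadamard test estimates $\langle\Phi(x)|\Phi(x')\rangle$. By (1), these three numbers determine $k(x,x')$ continuously. A fixed accuracy therefore needs $O(1)$ preparations, which solves task 2.

For task 3, put $Z=(K/M+1/\Gamma)^{-1}$ and $\vec k=(k(x_j,x))_j$. Equation (2) gives

$$b=\frac{\vec1^{\,T}Z\vec y}{\vec1^{\,T}Z\vec1},\qquad f(x)=b+\frac{\vec k^{\,T}Z(\vec y-b\vec1)}{M}.$$

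The spectrum of $K/M$ lies in $[0,1]$. Thus $\vec1^{\,T}Z\vec1/M\ge1/2$, and a polynomial in $K/M$ of constant degree approximates $Z$ to any fixed accuracy. For $\vec p,\vec p\,'\in\{\vec1,\vec y,\vec k\}$, the number $\vec p^{\,T}(K/M)^r\vec p\,'/M$ is the mean of

$$p_{j_0}K_{j_0j_1}\cdots K_{j_{r-1}j_r}p'_{j_r}\in[-1,1]$$

over independent uniform indices. Sampling therefore estimates $f(x)$ from $O(1)$ labels and kernel values. This proves the upper bounds.

*A hard kernel.—* For the lower bounds, it suffices to find a normalized kernel for which the sign of $k(x,x')$ is hard to decide, given that $|k(x,x')|\ge c_d$ for a constant $c_d>0$. When $\epsilon$ is small, tasks 1 and 2 decide this sign with $O(1)$ repetitions.

Our kernel will also have a known orthogonal map $x\mapsto\bar x$ with $\phi(\bar x)=-\phi(x)$. Train on $M/2$ copies of $x$ labeled $+1$ and $M/2$ copies of $\bar x$ labeled $-1$. Then $K=k(x,x)\,\vec y\vec y^{\,T}$, $b=0$, and

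$$f(x')=\frac{k(x,x')}{k(x,x)+1/\Gamma}.$$

So task 3 decides the sign too, if $\epsilon\le c_d/2$.

Let $n=\lfloor N/2d\rfloor$. Ignore any spare coordinates, and divide the rest into two halves, each with $d$ blocks of length $n$. For a tensor $A\in(\mathbb R^n)^{\otimes d}$ and $v\in\mathbb R^{dn}$, write $A(v)=A(v^1,\dots,v^d)$ for its value on the blocks of $v$. Choose tensors $B_j,B_j'$, $1\le j\le n+2$, with independent standard Gaussian entries, and set

$$\phi_j(v,v')=\frac{B_j(v)+B'_j(v')}{C_0\sqrt n}.$$

With probability $1-o(1)$, a Gaussian tensor of order $d+1$ with sides at most $n+2$ is bounded by $C\sqrt n$ on products of unit vectors [15]. The kernel is then normalized, for a suitable constant $C_0$. Negating the first block of each half gives the map $x\mapsto\bar x$.

The inputs depend on two hidden unit vectors $h,h'\in\mathbb R^{n+2}$. Put $A=B(h):=\sum_jh_jB_j$ and $A'=B'(h')$. Draw independent standard Gaussian vectors $g,g'\in\mathbb R^{dn}$ and let

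$$v=\big(g^1,\dots,g^{d-1},\ g^d+n^{-(d-1)/2}A(g^1,\dots,g^{d-1},\cdot)\big). \tag{7}$$

Define $v'$ in the same way from $A'$ and $g'$. The inputs are $x=(v,0)/|v|$ and $x'=(0,v')/|v'|$. Their oracles are the reflections

$$U_x=I-(|0\rangle-|x\rangle)(\langle0|-\langle x|). \tag{8}$$

Suppose $h'=\pm h$. By rotation invariance we may take $h$ to be the first basis vector. With probability $1-o(1)$ we have $|v|^2\sim(d+1)n$ and

$$A(v)=n^{(d-1)/2}\,v^d\cdot(v^d-g^d)\sim n^{(d+1)/2},$$

and likewise for the primed quantities. The tensors with $j\ge2$ are independent of the inputs. Their contribution to $k(x,x')$ has mean zero and variance $O(1/n)$. Therefore, in probability,

$$k(x,x')=\pm\,C_0^{-2}(d+1)^{-d}+o(1). \tag{9}$$

We take $c_d$ to be half of this constant. It remains to show that $h'=h$ is hard to distinguish from $h'=-h$.

*Lower bound.—* Consider algorithms with $T$ controlled queries, each made to a specified one of the two oracles. This form costs at most a factor of two. Assume $1\le T\le n^{\tau/(\tau+2)}$ and put

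$$\delta=T/n,\qquad \rho=T\delta^{\tau/2}\le1.$$

The algorithm may depend on $B$ and $B'$, so suprema over algorithms are always taken inside expectations over the tensors.

Appendix A replaces the oracles by Hermitian matrix polynomials $U=U(v)$ and $U'=U'(v')$ of bounded degree. This changes acceptance probabilities by $o(1)$ in expectation, uniformly over algorithms. The acceptance probability becomes $\langle0|\mathcal M|0\rangle$, where $\mathcal M$ is a product of $2T$ polynomial queries and input-independent contractions.

Let $p(h,h')$ be its mean over $g,g'$. Let $P(t)$ be the mean of $p$ over uniformly random pairs with $h\cdot h'=t$. We claim that, for $-1<t<1$,

$$\frac{dP}{dt}=\frac1n\,\mathbb E\sum_{j=1}^n\partial_{\xi_j}\partial'_{\xi_j}p(h,h'). \tag{10}$$

Here $\xi_1,\dots,\xi_n$ is an orthonormal basis of $\{h,h'\}^\perp$, and $\partial,\partial'$ act on the first and second arguments.

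To prove (10), write $t=\cos\theta$ and $h=h'\cos\theta+w\sin\theta$, with $w$ uniform on the sphere $S^n\subset h'^\perp$. Rotating $h'$ toward $w$ gives $-dP/d\theta=\mathbb E[w\cdot\nabla'p]$. The divergence theorem on $S^n$ gives $n\,\mathbb E[w\cdot\nabla'p]=\sin\theta\;\mathbb E\sum_j\partial_{\xi_j}\partial'_{\xi_j}p$. Together these yield (10).

Moving $h$ along $\xi_j$ shifts only the last block of (7). By Gaussian integration by parts, this derivative inserts a factor $\sqrt n\,q_j$, and the primed derivative inserts $\sqrt n\,q'_j$, where

$$q_j=n^{-d/2}B(\xi_j)(g),\qquad q'_j=n^{-d/2}B'(\xi_j)(g').$$

Regard functions of $g,g'$ as multiplication operators on the Gaussian $L^2$ space, and let $\Omega=1\otimes|0\rangle$. We obtain

$$\mathbb E\sup|P(1)-P(-1)|\le2\,\mathbb E\sup|\langle\Omega|\mathcal M s|\Omega\rangle|,\qquad s=\sum_{j=1}^nq_jq'_j. \tag{11}$$

For every $h,h'$, the tensors $A$, $A'$, $B(\xi_j)$, and $B'(\xi_j)$ are independent and standard Gaussian. The polynomials $q_j,q'_j$ are thus independent of the tensors in the oracles. This use of orthogonality follows the Maurey–Pisier argument [16].

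We bound (11) by commutators, as in the adversary method [17], using polynomial degree as a record of the queries (compare [18]). Write each Gaussian variable as $g_i=a_i+a_i^\dagger$, with $a_i=\partial/\partial g_i$. Let $q_j^{(r)}$ be the part of $q_j$ with $r$ creation and $d-r$ annihilation operators. The factors belong to different blocks and commute, so $(q_j^{(r)})^\dagger=q_j^{(d-r)}$. A superscript such as $(\le l)$ denotes the corresponding sum of parts. A capital letter denotes a column, as in $Q^{(r)}=\sum_j|j\rangle\otimes q_j^{(r)}$.

All vectors below are polynomials of degree $O(T)$. From now on, operator norms refer to compressions to degree at most a large fixed multiple of $T$. Our estimates hold for every such multiple. We enlarge it without comment when splitting a product of boundedly many operators of bounded degree.

Appendix A defines a set of *good* tensors $A$, for which $\|U\|\le1+Cn^{-2}$. It also shows that the other tensors contribute $o(1)$ to (11). The next lemma is proved in Appendices B and C.

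**Lemma 1.** *With expectations restricted to good $A,A'$,*

$$\mathbb E\|Q^{(r)}\|^2\le CT\delta^r\log n\qquad(r<d/2), \tag{12}$$

$$\mathbb E\|[Q^{(\le\nu)},U]\|^2\le C(\delta^\tau+\delta^\nu/n), \tag{13}$$

$$\mathbb E\Big\|\Big[\sum_jq_j^{(\le l)}q_j'^{(r)},U\Big]\Big\|^2\le C\delta^{\min(l,d-1-l)+\min(r,d-r)}\qquad(0\le l<d). \tag{14}$$

*The same bounds hold with primed and unprimed quantities exchanged.*

Split $q_j=q_j^{\rm lo}+q_j^{\rm mid}+q_j^{\rm hi}$ according to whether $r\le\nu$, $\nu<r\le\tau$, or $r>\tau$. Split $q'_j=q_j'^<+q_j'^=+q_j'^>$ by comparing $r$ with $d/2$. Taking adjoints exchanges the first and last parts of each decomposition. Define

$$S=\sum_j\big(q_j^{\rm hi}q'_j+q_j^{\rm mid}q_j'^>\big).$$

Every part with an annihilation operator kills $\Omega$, so $S\Omega=s\Omega$ and $S^\dagger\Omega=0$. Hence

$$\langle\Omega|\mathcal Ms|\Omega\rangle=\langle\Omega|[\mathcal M,S]|\Omega\rangle.$$

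The product rule expands this into $2T$ terms $-\langle\Psi_L|[S,U]|\Psi_R\rangle$ or $-\langle\Psi_L|[S,U']|\Psi_R\rangle$. Each $\Psi$ is obtained from $\Omega$ by contractions and at most $2T$ queries, so $\|\Psi\|\le C$.

First consider a query to $U'$. Since $q'_j$ commutes with $U'$,

$$[S,U']=-\Big[\sum_jq_j^{\rm mid}q_j'^{(\le\lfloor d/2\rfloor)},U'\Big].$$

For the middle parts, $\min(r,d-r)\ge\nu+1$. The exponent in (14) is thus at least $\nu+\lceil d/2\rceil\ge\tau$. These queries contribute at most $C\rho$ in total, in expectation.

For a query to $U$, use $[q_j,U]=0$ to write

$$[S,U]=\sum_j[q_j^{\rm hi},U]\,q_j'^<-\sum_jq_j'^>[q_j^{\rm lo},U]-\Big[\sum_jq_j^{(\le\tau)}q_j'^=,U\Big]. \tag{15}$$

The last term occurs only for even $d$. Its exponent in (14) is $\nu+d/2\ge\tau$, so it also contributes at most $C\rho$.

Put $\kappa=\|[Q^{\rm lo},U]\|$ and $\kappa'=\|[Q'^{(\le\nu)},U']\|$. By the adjoint relations and Cauchy–Schwarz, the first two terms of (15) have matrix element at most

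$$C\kappa\,\big(\|Q'^<\Psi_R\|+\|Q'^<\Psi_L\|\big).$$

Now we use the way each $\Psi$ was produced. The column $Q'^{(\le\nu)}$ kills $\Omega$ and commutes with every operation except $U'$. Commuting it through the circuit gives $\|Q'^{(\le\nu)}\Psi\|\le CT\kappa'$. Summed over queries, the first two terms of (15) therefore contribute at most

$$CT\kappa\Big(T\kappa'+\sum_{\nu<r<d/2}\|Q'^{(r)}\|\Big), \tag{16}$$

for every algorithm.

By (3), $T\delta^{\nu+1}\le\rho$. Thus (13) gives $\mathbb E(T\kappa)^2\le C(\rho^2+T\delta^{\nu+1})\le C\rho$, and the same holds for $\kappa'$. By (12), each norm in the sum has mean square at most $CT\delta^{\nu+1}\log n\le C\rho\mathcal L$. Here, if 3 does not divide $d$, a spare factor $\delta^{1/2}$ absorbs the logarithm. Applying Cauchy–Schwarz to (16) yields

$$\mathbb E\sup|P(1)-P(-1)|\le C\rho\sqrt{\mathcal L}+o(1). \tag{17}$$

By Appendix A, this also holds for the exact oracles.

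Take $T=\lfloor c(n^\tau/\mathcal L)^{1/(\tau+2)}\rfloor$, with $c$ small enough that (17) is below $1/10$. For at least half of the choices of $B,B'$, no $T$-query algorithm has an acceptance gap above $1/5$. For all but an $o(1)$ fraction of the choices, the kernel is normalized and, by (9), any correct algorithm has a gap of at least $1/3-o(1)$. Some kernel has both properties, and this proves the theorem. ∎

*Conclusion.—* For normalized kernels of fixed degree and small fixed accuracy, feature-state preparation, kernel evaluation, and least-squares classification have the same worst-case query exponent. In this sense, the proposal of [2] to work in the feature space is optimal. Its logarithmic cost depends on the structure of the kernel, and is not guaranteed by low degree or by a kernel matrix of low rank.

Our upper bound counts queries and makes no claim about the number of other gates. Our lower bound does not cover an additional oracle for individual coordinates. The optimal dependence on $\epsilon$, and the logarithmic factor when 3 divides $d$, remain open.

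## Appendix A: Polynomial approximation of the oracles

Put $\eta=1/(2\tau+4)$, so that $T\le n^{1-4\eta}$. Let $u=v/\sqrt{(d+1)n}$ and $\omega=|u|^2-1$. Condition on the first $d-1$ blocks of $g$. Over the randomness of $A$ and $g^d$, the last block of (7) is then Gaussian with covariance $(1+\prod_{r<d}|g^r|^2/n)I$. Chi-squared tail bounds give

$$\Pr_{A,g}\big[|\omega|>n^{-\eta}\big]\le Ce^{-cn^{1-2\eta}}. \tag{A1}$$

Let $\pi$ be the Taylor polynomial of $(1+\omega)^{-1/2}$ of order $2/\eta$. Define $U$ by substituting $(u\,\pi(\omega),0)$ for $x$ in (8), and define $U'$ likewise. When $|\omega|\le n^{-\eta}$, the matrix $U$ is within $Cn^{-2}$ of $U_x$. Since $\omega=u^\dagger u-1$, it is a linear combination of boundedly many products of the column $u$, the row $u^\dagger$, and constant contractions.

Call $A$ *good* if its Frobenius norm satisfies $|A|\le n^d$ and $\Pr_g[|\omega|>n^{-\eta}]\le e^{-n^{1-3\eta}}$. By (A1), Markov's inequality, and a chi-squared bound on $|A|$, the tensor $A$ fails to be good with probability at most $e^{-n^{1-3\eta}}$ for large $n$.

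For every algorithm we have the pointwise bound

$$|\langle0|\mathcal M|0\rangle|\le(2+|A|+|A'|+|g|+|g'|)^{CT}.$$

The right side has $L^2$ norm at most $n^{CT}$, even after multiplication by $s$. Since $T\log n=o(n^{1-3\eta})$, Cauchy–Schwarz shows that each exceptional event above contributes $o(1)$ to the mean acceptance probability and to (11). Outside these events, the exact and polynomial acceptance probabilities differ by $O(T/n^2)$.

Finally, fix a good $A$. A Hilbert-space-valued polynomial $\Psi$ of degree $D=O(T)$ satisfies the hypercontractive inequality $\|\Psi\|_4\le3^{D/2}\|\Psi\|_2$ [19]. Hölder's inequality with exponents $8,8,4$ gives

$$\|U\,1_{|\omega|>n^{-\eta}}\Psi\|_2\le n^Ce^{-n^{1-3\eta}/8}\,3^{D/2}\|\Psi\|_2\le n^{-2}\|\Psi\|_2.$$

The same holds with $u$ in place of $U$. The compressed norms therefore satisfy $\|U\|\le1+Cn^{-2}$ and $\|u\|\le2$.

## Appendix B: Gaussian block matrices

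A *Gaussian series* is a matrix $\sum_e\beta_eY_e$ with independent standard Gaussian coefficients $\beta_e$. Its *column variance* is $\|\sum_eY_e^\dagger Y_e\|$ and its *row variance* is $\|\sum_eY_eY_e^\dagger\|$. The next lemma combines the pairing estimate of [20] with a moment comparison of the kind used in [21].

**Lemma 2.** *Let $X$ be a $J\times J'$ block matrix whose blocks are independent Gaussian series, with column variance at most $\sigma_c^2$ and row variance at most $\sigma_r^2$. Suppose $X$ has at most $e^\Lambda$ rows and columns, where $\Lambda\ge1$ is an integer. Then*

$$\mathbb E\|X\|^2\le C(\sigma_c^2+\sigma_r^2)(J+J'+\Lambda). \tag{B1}$$

*If $J'=1$, then also*

$$\mathbb E\|X\|^2\le C\big((J+\Lambda)\sigma_c^2+\Lambda\sigma_r^2\big). \tag{B2}$$

*Proof.* Put $\sigma=\max(\sigma_c,\sigma_r)$. Expand $\mathbb E\,{\rm tr}(X^\dagger X)^p$ in blocks and apply Wick's formula. A pairing contributes only if paired factors come from the same block.

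For one such pairing, read the product from right to left. At the first member of a pair, store its summation index in a new register by applying $\sum_e|e\rangle\otimes Y_e$. At the second member, remove that register by applying $\sum_e\langle e|\otimes Y_e$. Use $Y_e^\dagger$ instead wherever the factor is an adjoint. Each of these $2p$ maps has norm at most $\sigma$, so the pairing contributes at most $e^\Lambda\sigma^{2p}$ to the trace.

The number of contributing choices of blocks and pairings is $\mathbb E\,{\rm tr}(X_0^TX_0)^p$, where $X_0$ is a scalar standard Gaussian $J\times J'$ matrix. The standard bound $\mathbb E\|X_0\|^{2p}\le[C(J+J'+p)]^p$ gives

$$\mathbb E\|X\|^{2p}\le e^{2\Lambda}\,[C\sigma^2(J+J'+p)]^p.$$

Taking $p=\Lambda$ proves (B1).

For (B2), collect the blocks into at most $\Lambda$ columns of at most $\lceil J/\Lambda\rceil$ blocks each. Each such column is a Gaussian series with column variance at most $\lceil J/\Lambda\rceil\sigma_c^2$ and row variance at most $\sigma_r^2$. Apply (B1) to these larger blocks. ∎

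Polynomials of degree $O(T)$ in $g,g'$ form a space of dimension $n^{O(T)}$. We may therefore take $\Lambda=O(T\log n)$ below, and $\Lambda\le n$ for large $n$. The algorithm's remaining workspace does not enter, since the operators being estimated act trivially on it.

## Appendix C: Commutator estimates

We now prove Lemma 1. Within one block, $\sum_ia_i^\dagger a_i$ is the degree in that block, which is $O(T)$, and $\sum_ia_ia_i^\dagger=n+O(T)$. An annihilation operator therefore contributes a factor $O(T)$ to a column variance, and a creation operator contributes $O(n)$. For row variances the roles are reversed.

The relations $[a_i,g_i]=1$ and $[a_i^\dagger,g_i]=-1$ give

$$[q_j^{(\le l)},g_i]=(\partial_iq_j)^{(\le l)}-(\partial_iq_j)^{(\le l-1)}=(\partial_iq_j)^{(l)}. \tag{C1}$$

Up to constant factors, we obtain the following variance bounds.

| Gaussian series | column variance | row variance |
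|---|---|---|
| $q_j^{(r)}$ | $\delta^{d-r}$ | $\delta^r$ |
| $(\partial_iq_j)^{(l)}$ | $\delta^{d-1-l}/n$ | $\delta^l/n$ |

The series in the first row are independent as $j$ varies. Those in the second row are independent as $j$ varies and $i$ runs through one block.

*Proof of (12).* By (B2),

$$\mathbb E\|Q^{(r)}\|^2\le C(n\delta^{d-r}+\Lambda\delta^r)\le Cn\,\delta^{\min(r,d-r)}. \tag{C2}$$

If $r<d/2$, then $n\delta^{d-r}=T\delta^{d-r-1}\le T\delta^r$. The first inequality then gives (12).

*Reduction from the oracle to the Gaussian variables.* For the $r$th block of $g$, let $\mathsf g_r=n^{-1/2}\sum_i|i\rangle\otimes g_i$, with the sum over that block. This column has norm at most $C$. Let $X$ be an operator of bounded degree, or a column of $n$ such operators, that is independent of $A$. Define

$$\mathcal D(X)=\max_r\max\big(\|[X,\mathsf g_r]\|,\ \|[X,\mathsf g_r^\dagger]\|\big).$$

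We claim that

$$\mathbb E_A\big[1_{A\text{ good}}\,\|[X,U]\|^2\big]\le C\,\mathcal D(X)^2. \tag{C3}$$

By Appendix A and the product rule, it suffices to bound $[X,u]$ and $[X,u^\dagger]$. The parts of $u$ that do not involve $A$ are bounded multiples of the $\mathsf g_r$. The remaining part is a bounded multiple of

$$n^{-1/2}\sum_i|i\rangle\otimes\sum_eA_{e,i}\,\Xi_e,$$

where the $\Xi_e$ are the entries of the column $\Xi=\mathsf g_1\otimes\cdots\otimes\mathsf g_{d-1}$.

The $n$ series $\sum_eA_{e,i}[X,\Xi_e]$ are independent. Their column and row variances are $\|[X,\Xi]\|^2$ and $\|[X,\Xi^\dagger]\|^2$. By the product rule, both are at most $C\mathcal D(X)^2$. Apply (B1) with shapes $n\times1$ and $1\times n$. The resulting factor $O(n)$ cancels the squared prefactor $1/n$, which proves (C3).

*Proof of (13).* Use (C1) with $l=\nu$, so that $d-1-l=\tau$. The commutator $[Q^{(\le\nu)},\mathsf g_r]$ is $n^{-1/2}$ times a column of $n^2$ independent series. By (B2), its mean squared norm is at most

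$$\frac Cn\Big(n^2\,\frac{\delta^\tau}{n}+\Lambda\,\frac{\delta^\nu}{n}\Big)\le C\Big(\delta^\tau+\frac{\delta^\nu}{n}\Big).$$

The commutator with $\mathsf g_r^\dagger$ consists of the same series, arranged as an $n\times n$ block matrix. Since $\nu\le\tau$, (B1) bounds its mean squared norm by $C\delta^\nu/n$. Now (C3) gives (13).

*Proof of (14).* Let $X=\sum_jq_j^{(\le l)}q_j'^{(r)}$ and condition on the primed tensors. By (C1),

$$[X,g_i]=\sum_j(\partial_iq_j)^{(l)}q_j'^{(r)}.$$

As $i$ runs through one block, these are independent Gaussian series. The two factors in each term act on different variables. The column and row variances are therefore at most

$$\frac Cn\,\delta^{d-1-l}\,\|Q'^{(r)}\|^2\qquad\text{and}\qquad\frac Cn\,\delta^{l}\,\|Q'^{(d-r)}\|^2.$$

Apply (B1) with shapes $n\times1$ and $1\times n$, and then average over the primed tensors using (C2). This gives

$$\mathbb E\,\mathcal D(X)^2\le C\delta^{\min(l,d-1-l)+\min(r,d-r)}.$$

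Equation (C3) now gives (14). Every step is symmetric in the two halves, so Lemma 1 follows. ∎
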